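# Strong convergence with an arbitrarily small loss of Fejér monotonicity: a linesearch forward-backward method and a sharp threshold for deterministic methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-backward algorithms are usually made strongly convergent by a viscosity step, which sacrifices their Fejér monotonicity. We determine how much of this sacrifice is necessary. In an infinite-dimensional Hilbert space, no deterministic method using function values, gradients and proximal points is both Fejér monotone and strongly convergent on all solvable convex problems with a 1-Lipschitz gradient. No deterministic choice of nonnegative stepsizes and inertial parameters gives strong convergence on all such problems either. In contrast, for every $\varepsilon>0$, an explicit averaging step makes any Fejér monotone iteration in a uniformly convex Banach space converge in norm, while preserving the Fejér inequality between any two iterates up to the factor $1+\varepsilon$. The number of stored vectors is unbounded, but may grow arbitrarily slowly. As an application, we obtain a linesearch forward-backward algorithm that converges strongly on solvable convex problems whose smooth part has a merely continuous gradient. It converges linearly under local Lipschitz continuity of the gradient and quadratic growth.

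**MSC:** 47H09; 47J25; 65K05; 90C25

**Keywords:** Convex minimization problems; Forward-backward splitting; Linesearch; Fejér monotonicity; Viscosity approximation; Strong convergence

## 1 Introduction

Many models in signal recovery and regression take the form

$$\underset{x\in\mathcal X}{\operatorname{minimize}}\ \ h(x):=h_1(x)+h_2(x),\tag{1}$$

where $\mathcal X$ is a real Hilbert space. We write $\Gamma$ for the set of minimizers and $h^*$ for the minimum value. Our hypotheses on Problem (1) are:

(AI) $h_1:\mathcal X\to\mathbb R$ is convex and differentiable, and $\nabla h_1$ is continuous;

(AII) $h_2:\mathcal X\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and convex, and $\Gamma\ne\emptyset$.

The basic tool for (1) is the operator $FB_\alpha:=\operatorname{prox}_{\alpha h_2}(I_d-\alpha\nabla h_1)$. Bello Cruz and Nghia [5] and Kankam et al. [11] chose $\alpha$ by linesearches that require no Lipschitz constant. Suantai, Jailoka and Hanjing [17] relaxed the test of [11] as follows.

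**Linesearch C.** Fix $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,1/8)$. Given $x$, output the largest $\alpha\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ for which $z=FB_\alpha(x)$ and $y=FB_\alpha(z)$ satisfy

$$\frac\alpha2\big(\|\nabla h_1(y)-\nabla h_1(z)\|+\|\nabla h_1(z)-\nabla h_1(x)\|\big)\le\delta\big(\|y-z\|+\|z-x\|\big).\tag{2}$$

**Method 1.** For $k\ge1$, let $x_{k+1}=FB^2_{\alpha_k}(x_k)$, where $\alpha_k$ is the output of Linesearch C at $x_k$.

Like many splitting methods, Method 1 is *Fejér monotone*: its distance to each minimizer never increases. More precisely,

$$\|x_l-p\|^2+\sum_{i=k}^{l-1}D_i\le\|x_k-p\|^2\qquad(k<l,\ p\in\Gamma),\tag{3}$$

where $D_i\ge0$ measures the progress of step $i$. This inequality shows that an iterate close to a solution stays close to it. It is also the usual source of complexity bounds and of linear rates under error bounds.

In infinite dimension, however, (3) generally leads only to weak convergence. Norm convergence can fail for averaged fixed point iterations [7], subgradient flows [1], the proximal point method [8] and alternating projections [10]. It was recently shown to fail for FISTA, with arbitrary nonnegative inertial parameters [20]. Each of these examples concerns a specified scheme.

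The standard remedies are Halpern's anchoring [9], viscosity approximation [14, 19], Haugazeau-type projections [2, 16] and Tikhonov regularization (see [12, 21] for recent inertial versions). The following viscosity method was proposed in [17].

**Method 2.** Let $f$ be a contraction and $x_0=x_1$. For $k\geq1$, let

$$w_k=x_k+\beta_k(x_k-x_{k-1}),\qquad y_k=FB^2_{\alpha_k}(w_k),\qquad x_{k+1}=\gamma_kf(x_k)+(1-\gamma_k)y_k.$$

Here $\alpha_k$ is the output of Linesearch C at $w_k$, $\gamma_k\in(0,1)$, and the $\beta_k\ge0$ are bounded with $\beta_k\|x_k-x_{k-1}\|\le\tau_k$.

Suppose that $\nabla h_1$ is uniformly continuous, $\inf\alpha_k>0$, $\gamma_k\to0$, $\sum\gamma_k=\infty$ and $\tau_k/\gamma_k\to0$. Then Method 2 converges strongly to the point $p^*=P_\Gamma f(p^*)$ [17, Theorem 3.2]. This has a cost. Since

$$\gamma_k\|f(x_k)-y_k\|=\|x_{k+1}-y_k\|\le\|x_{k+1}-p^*\|+\|w_k-p^*\|,$$

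we have $\sum\|x_k-p^*\|=\infty$ whenever $f(p^*)\ne p^*$. Linear convergence is then excluded, even for strongly convex problems. Moreover, in the experiments of [17] with $f(x)=\eta x$, the weakest pull tested, $\eta=0.99$, performed best. This suggests the following problem.

**Question.** Can a better linesearch, a better inertial rule, or any device that retains (3) replace the viscosity step? If not, how much of (3) must be given up to obtain strong convergence?

We prove three results.

1. In infinite dimension, every deterministic Fejér monotone method fails to converge strongly to a minimizer on some smooth convex problem. The same holds for every deterministic method built from nonnegative stepsizes and inertial parameters (Theorem 5.3).
2. For every $\varepsilon>0$, any Fejér monotone iteration in a uniformly convex Banach space can be made strongly convergent at the price of a single factor $1+\varepsilon$ on the right of (3), uniformly in $k$, $l$ and $p$ (Theorem 3.3).
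3. In dimension at least three, a deterministic method that always converges to the projection of a fixed point onto $\Gamma$ admits no finite factor in place of $1+\varepsilon$ (Proposition 5.6). Thus Halpern, Haugazeau and Tikhonov methods cannot give the second result.

The closest precedent for the second result is the weak-to-strong principle of Bauschke and Combettes [2], whose limit is such a projection. Our scheme is a mean value iteration in the spirit of Mann [13] and Combettes and Pennanen [6], with weights determined by the distance travelled. The negative results combine two classical ideas: the resisting oracle of Nemirovsky and Yudin [15], and a curve on the unit sphere tending weakly to zero, as in [10] (see also [20]).

Section 2 collects the preliminaries. Section 3 presents the averaging method and its convergence theorem, and Sect. 4 applies it to Problem (1) and to fixed point problems. The negative results are proved in Sect. 5.

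## 2 Basic definitions and lemmas

Throughout, $\mathcal E$ is a real uniformly convex Banach space, for example $\mathcal X$. We write $d(x,S)$ for the distance from $x$ to a set $S$, and $t_+:=\max\{t,0\}$. For standard facts on proximity operators and Moreau envelopes, see [3].

**Lemma 2.1** ([18, Theorem 2]). *For $u,v\in\mathcal E$, let*

$$\Delta(u,v):=\|u\|^2+\|v\|^2-2\Big\|\frac{u+v}2\Big\|^2\ge0.$$

*For all $M,r>0$ there is $\omega(M,r)>0$ such that $\Delta(u,v)\ge\omega(M,r)$ whenever $\|u\|,\|v\|\le M$ and $\|u-v\|\ge r$.*

The remaining lemmas assume (AI) and (AII).

**Lemma 2.2** ([5, Lemma 2.4]). *If $x\in\operatorname{dom}h_2$ and $0<\alpha\le\alpha'$, then $\|FB_{\alpha'}(x)-x\|\le(\alpha'/\alpha)\|FB_\alpha(x)-x\|$.*

The next inequality is [17, Lemma 3.1]. We include a short proof because (AI) is weaker than the hypothesis used there.

**Lemma 2.3.** *If $z=FB_\alpha(x)$ and $y=FB_\alpha(z)$ satisfy (2), then for $p\in\Gamma$,*

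$$\|x-p\|^2-\|y-p\|^2\ge2\alpha\big[h(y)+h(z)-2h^*\big]+(1-8\delta)\big(\|z-x\|^2+\|y-z\|^2\big).$$

*Proof.* Add the subgradient inequality for $(x-z)/\alpha-\nabla h_1(x)\in\partial h_2(z)$, evaluated at $p$, to

$$h_1(p)\ge h_1(x)+\langle\nabla h_1(x),p-x\rangle,\qquad h_1(x)\ge h_1(z)+\langle\nabla h_1(z),x-z\rangle.$$

This gives

$$\|x-p\|^2-\|z-p\|^2\ge2\alpha[h(z)-h^*]+\|z-x\|^2-2\alpha\langle\nabla h_1(z)-\nabla h_1(x),z-x\rangle.$$

Add the same inequality with $(z,y)$ in place of $(x,z)$. By (2), the two subtracted terms total at most

$$4\delta(\|z-x\|+\|y-z\|)^2\le8\delta(\|z-x\|^2+\|y-z\|^2).\qquad\square$$

**Lemma 2.4.** *Let $u_n\to\bar x$ and $0<\alpha_n\le\sigma$. Suppose that $FB_{\alpha_n}(u_n)\to\bar x$ and that (2) fails for every pair $(x,\alpha)=(u_n,\alpha_n)$. Then $\bar x\in\Gamma$. If $\nabla h_1$ is $L$-Lipschitz near $\bar x$, then $\alpha_n>2\delta/L$ for all large $n$.*

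*Proof.* Put $z_n=FB_{\alpha_n}(u_n)$ and $y_n=FB_{\alpha_n}(z_n)$. Proximity operators are nonexpansive, so

$$\|y_n-z_n\|\le\|z_n-u_n\|+\sigma\|\nabla h_1(z_n)-\nabla h_1(u_n)\|\to0.$$

Both gradient differences in (2) therefore tend to zero, and the failure of (2) gives $\|z_n-u_n\|/\alpha_n\to0$. Hence

$$\partial h(z_n)\ni\frac{u_n-z_n}{\alpha_n}+\nabla h_1(z_n)-\nabla h_1(u_n)\to0,$$

and $0\in\partial h(\bar x)$. In the Lipschitz case, (2) would hold for large $n$ if $\alpha_n\le2\delta/L$. $\square$

In particular, Linesearch C terminates at every $x\in\operatorname{dom}h_2$. Indeed, $FB_\alpha(x)\to x$ as $\alpha\downarrow0$, so the failure of all trials would give $x\in\Gamma$. But at a minimizer both sides of (2) vanish.

## 3 Method and convergence result

In this section $\Gamma$ may be any nonempty subset of $\mathcal E$. A *basic step* is any procedure that produces from $x_k$ a point $y_k$ with

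$$D_k(p):=\|x_k-p\|^2-\|y_k-p\|^2\ge0\qquad\forall p\in\Gamma.\tag{4}$$

The method keeps one earlier iterate, called an anchor, for each length scale $r_j$. A counter records how far the trajectory has moved from that anchor. The iterate is pulled slightly back only when a basic step sets a new record. Once the record reaches $r_j$, the anchor is replaced by the current iterate.

**Method 3: Averaging with moving anchors**

**Initialization.** Take $x_1\in\mathcal E$ and $\varepsilon\in(0,1]$, and put $\mu:=\varepsilon/8$. Choose

- weights $\mu_j>0$ with $\sum_{j\ge1}\mu_j\le\mu$;
- radii $r_j>0$ with $r_j\to0$;
- positive integers $m_j\to\infty$.

Put $\psi_j(v):=\min\{1,\|v\|/r_j\}$ and $J_k:=\{j:m_j\le k\}$.

**Iterative steps.** For $k\ge1$:

**Step 1.** For each $j$ with $m_j=k$, set $a_{k,j}=x_k$ and $c_{k,j}=0$.

**Step 2.** Compute $y_k$ from $x_k$ by a basic step.

**Step 3.** For $j\in J_k$, set

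$$b_{k,j}=\max\{c_{k,j},\psi_j(y_k-a_{k,j})\},\qquad\gamma_{k,j}=\mu_j(b_{k,j}-c_{k,j}),$$

and compute

$$x_{k+1}=y_k+\sum_{j\in J_k}\gamma_{k,j}(a_{k,j}-y_k).\tag{5}$$

**Step 4.** For $j\in J_k$, set $c'_{k,j}=\max\{b_{k,j},\psi_j(x_{k+1}-a_{k,j})\}$ and

$$(a_{k+1,j},c_{k+1,j})=\begin{cases}(a_{k,j},c'_{k,j})&\text{if }c'_{k,j}<1,\\(x_{k+1},0)&\text{if }c'_{k,j}=1.\end{cases}$$

One admissible choice is $\mu_j=\mu/(j(j+1))$, $r_j=2^{-j}$ and $m_j=2^{j-1}$. Then at most $1+\log_2k$ anchors are stored at iteration $k$. Faster growth of $m_j$ makes this number grow as slowly as desired. Steps 1, 3 and 4 use only norms and linear combinations.

We call $j$ a *level*. The replacements in Step 4 divide the iterations $i\ge m_j$ into consecutive intervals, the *epochs* of level $j$. An epoch is *complete* if it ends with an iteration at which $c'_{i,j}=1$. Otherwise it is infinite.

Let $E$ be an epoch of level $j$ with first index $n$. Throughout $E$ the anchor is $x_n$, and

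$$0=c_{n,j}\le b_{n,j}\le c'_{n,j}=c_{n+1,j}\le b_{n+1,j}\le\cdots\le1$$

for as long as the indices remain in $E$. Consequently,

$$\sum_{i\in E}\gamma_{i,j}\le\mu_j,\qquad\|x_m-x_n\|\le r_jc_{i,j}<r_j\quad(n\le m\le i,\ i\in E).\tag{6}$$

In particular, $\sum_j\gamma_{i,j}\le\mu\le1/8$, so (5) is a convex combination.

Fix $k$. For $i\ge k$, call a level $j\in J_i$ *old at $i$* if its epoch containing $i$ began before $k$. The first lemma bounds the total effect of old anchors, however far away they are.

**Lemma 3.1.** *For $i\ge k$, let*

$$\xi_i:=\sum_{j\text{ old at }i}\gamma_{i,j}(a_{i,j}-y_i).$$

*Then $x_{i+1}-\xi_i$ is a convex combination of $y_i,x_k,\dots,x_i$, and for every $l\ge k$,*

$$\sum_{i=k}^l\|\xi_i\|\le\mu\max_{k\le i\le l}\|y_i-x_k\|.$$

*Proof.* The anchor of a level that is not old at $i$ is one of $x_k,\dots,x_i$. This proves the first assertion.

Let $Y$ be the maximum on the right. Fix a level $j$ that is old at $k$, and omit the subscript $j$. This level stays old exactly during its epoch $E$ containing $k$. Let $a$ be the anchor of that epoch, and put $d_i=\|y_i-a\|$. It suffices to show that

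$$\sum_{i\in E\cap[k,l]}(b_i-c_i)d_i\le Y.\tag{7}$$

Each term is at most $(d_i-rc_i)_+$. If $d_i\le r$, this follows from $b_i-c_i=(d_i/r-c_i)_+$. If $d_i>r$, the term equals $(1-c_i)d_i\le d_i-rc_i$.

Let $s$ be the last index in $E\cap[k,l]$ with $d_s>rc_s$. If there is none, the sum in (7) is zero. For $k\le i<s$ the epoch continues after $i$, so $d_i\le rb_i\le rc_{i+1}$. Hence the sum is at most

$$\sum_{i=k}^{s-1}r(c_{i+1}-c_i)+d_s-rc_s=d_s-rc_k\le\|y_s-a\|-\|x_k-a\|\le Y,$$

where we used (6). $\square$

A counter can also increase in Step 4, and that increase produces no pull. The next lemma shows that such increases account for only a small part of an epoch.

**Lemma 3.2.** *If $E$ is a complete epoch of level $j$ with first index $n$, then*

$$\sum_{i\in E:\ \|y_i-x_n\|\ge r_j/2}\gamma_{i,j}\ge\frac38\mu_j.$$

*Proof.* Omit the subscript $j$ on radii and counters. The intervals $[c_i,b_i]$ and $[b_i,c'_i]$, $i\in E$, cover $[0,1]$. If $b_i=1$, the second interval is a single point.

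The indices with $b_i<1$ form an initial segment of $E$. For such an index, the points $y_i,x_n,\dots,x_i$ lie within distance $rb_i<r$ of $x_n$. Lemma 3.1 with $k=n$ gives

$$\|x_{i+1}-x_n\|\le rb_i+\|\xi_i\|,\qquad\text{so that}\qquad c'_i-b_i\le\|\xi_i\|/r.$$

Applying the bound of Lemma 3.1 on this initial segment, we obtain $\sum_{i\in E}(c'_i-b_i)\le\mu\le1/8$.

The intervals $[c_i,b_i]$ therefore cover a subset of $[1/2,1]$ of measure at least $3/8$. If such an interval is nondegenerate and meets $[1/2,1]$, then $\psi_j(y_i-x_n)=b_i\ge1/2$. Its length is $\gamma_{i,j}/\mu_j$, and the assertion follows. $\square$

We can now prove the main convergence theorem.

**Theorem 3.3.** *Let $\mathcal E$ be a uniformly convex Banach space, let $\Gamma\subset\mathcal E$ be nonempty, and let $\{x_k\}$, $\{y_k\}$ be generated by Method 3 with basic steps satisfying (4). Then:*

(i) *For all $p\in\Gamma$ and $k<l$, we have $\|x_l-p\|\le\|x_1-p\|$ and*

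$$\|x_l-p\|^2+\sum_{i=k}^{l-1}D_i(p)\le(1+\varepsilon)\|x_k-p\|^2.\tag{8}$$

(ii) *The sequences $\{x_k\}$ and $\{y_k\}$ converge strongly to a common point $\bar x\in\mathcal E$, and $\|x_k-\bar x\|\le(2+\varepsilon)d(x_k,\Gamma)$ for all $k$.*

(iii) *If there is $\kappa\in(0,1]$ such that $D_k(p)\ge\kappa\,d(x_k,\Gamma)^2$ for all $p\in\Gamma$ and all $k\ge k_0$, then*

$$\|x_k-\bar x\|^2=O\Big(\Big(1-\frac{\kappa}{1+\varepsilon}\Big)^k\Big).$$

*Proof.* (i) Fix $p\in\Gamma$ and $k<l$, and let $\xi_i$ be as in Lemma 3.1. Put

$$\varphi(x)=\|x-p\|^2,\qquad R=\|x_k-p\|,\qquad M=\max_{k\le i\le l}\|x_i-p\|.$$

By Lemma 3.1 and (4),

$$\|x_{i+1}-\xi_i-p\|\le\max_{k\le m\le i}\|x_m-p\|,\qquad\sum_{i=k}^{l-1}\|\xi_i\|\le\mu(M+R).$$

Thus $M\le R+\sum_{i=k}^{l-1}\|\xi_i\|\le R+\mu(M+R)$, and so

$$M\le\frac{1+\mu}{1-\mu}R,\qquad2M\sum_{i=k}^{l-1}\|\xi_i\|\le\frac{4\mu(1+\mu)}{(1-\mu)^2}R^2\le6\mu R^2.\tag{9}$$

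When $k=1$, no level is old and every $\xi_i$ vanishes. This proves the first inequality in (i).

For $k\le i<l$, let $\sum'_j$ denote summation over the levels in $J_i$ that are not old at $i$. Then

$$x_{i+1}-\xi_i=\Big(1-2\sum\nolimits'_j\gamma_{i,j}\Big)y_i+\sum\nolimits'_j2\gamma_{i,j}\,\frac{y_i+a_{i,j}}2$$

is a convex combination. Also, $\varphi(x_{i+1})\le\varphi(x_{i+1}-\xi_i)+2M\|\xi_i\|$. The convexity of $\varphi$ gives

$$\varphi(x_{i+1})\le\varphi(y_i)+G_i-H_i,$$

where

$$G_i:=\sum\nolimits'_j\gamma_{i,j}\big[\varphi(a_{i,j})-\varphi(y_i)\big]_++2M\|\xi_i\|,\qquad H_i:=\sum\nolimits'_j\gamma_{i,j}\,\Delta(y_i-p,a_{i,j}-p).$$

Define

$$\ell_i:=\varphi(x_i)-\varphi(x_{i+1})+G_i,\qquad\Lambda:=\sum_{i=k}^{l-1}\ell_i.$$

Then $\ell_i\ge D_i(p)+H_i\ge0$. For $k\le n\le i<l$,

$$\varphi(x_n)-\varphi(y_i)=\sum_{m=n}^{i-1}(\ell_m-G_m)+D_i(p)\le\sum_{m=n}^i\ell_m.$$

Hence, if $E$ is an epoch of level $j$ with first index $n\ge k$, (6) yields

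$$\sum_{i\in E,\ i<l}\gamma_{i,j}\big[\varphi(x_n)-\varphi(y_i)\big]_+\le\mu_j\sum_{m\in E,\ m<l}\ell_m.$$

The epochs of one level are disjoint. Summing over them, then over the levels, and using (9), we get

$$\sum_{i=k}^{l-1}G_i\le\mu\Lambda+6\mu R^2.$$

Since $\Lambda=R^2-\varphi(x_l)+\sum_{i=k}^{l-1}G_i$, it follows that

$$\varphi(x_l)+(1-\mu)\Lambda\le(1+6\mu)R^2\le(1-\mu)(1+8\mu)R^2.$$

The last step uses $\mu\le1/8$. Therefore

$$\varphi(x_l)+\sum_{i=k}^{l-1}\big(D_i(p)+H_i\big)\le(1+\varepsilon)R^2,\tag{10}$$

which implies (8).

(ii) Take $k=1$ in (10). No level is old, so

$$\sum_{i\ge1}\sum_{j\in J_i}\gamma_{i,j}\,\Delta(y_i-p,a_{i,j}-p)\le2R^2,\qquad R=\|x_1-p\|.$$

All the points involved lie within distance $R$ of $p$. By Lemmas 2.1 and 3.2, each complete epoch of level $j$ contributes at least $\frac38\mu_j\,\omega(R+1,r_j/2)>0$ to this sum. Each level thus has only finitely many complete epochs.

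If $n$ is the first index of the infinite epoch of level $j$, then

$$\|x_i-x_n\|<r_j,\qquad\|y_i-x_n\|<r_j\qquad\forall i\ge n.$$

As $r_j\to0$, both sequences are Cauchy and have the same limit $\bar x$. Letting $l\to\infty$ in (8) gives $\|\bar x-p\|\le(1+\varepsilon)\|x_k-p\|$. The stated estimate follows from the triangle inequality by taking the infimum over $p\in\Gamma$.

(iii) For $k\ge k_0$, put $Q_k=\sum_{i\ge k}d(x_i,\Gamma)^2$. By (8), $\kappa Q_k\le(1+\varepsilon)d(x_k,\Gamma)^2$. Hence

$$Q_{k+1}=Q_k-d(x_k,\Gamma)^2\le\Big(1-\frac\kappa{1+\varepsilon}\Big)Q_k.$$

Finally, $\|x_k-\bar x\|^2\le9Q_k$ by (ii). $\square$

*Remark 3.4.* Under the hypothesis of (iii), the unmodified iteration $x_{k+1}=y_k$ reduces the squared distance to $\Gamma$ by the factor $1-\kappa$. Method 3 retains this rate up to an arbitrarily small loss, without knowing $\kappa$ or whether such a constant exists. The theorem does not by itself assert that $\bar x\in\Gamma$, since (4) permits $y_k=x_k$. We verify this in each application below.

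## 4 Applications to convex minimization and fixed point problems

### 4.1 Forward-backward splitting with Linesearch C

The following theorem needs neither uniform continuity of the gradient nor a lower bound on the stepsizes.

**Theorem 4.1.** *Assume (AI) and (AII), and let $x_1\in\operatorname{dom}h_2$. Run Method 3 with $y_k=FB^2_{\alpha_k}(x_k)$, where $\alpha_k$ is the output of Linesearch C at $x_k$. Then:*

(i) *The sequence $\{x_k\}$ satisfies (8) and converges strongly to a point $\bar x\in\Gamma$.*

(ii) *If $\nabla h_1$ is Lipschitz near $\bar x$, then $\sum_k(h(y_k)-h^*)<\infty$. In particular, $\min_{i\le k}h(y_i)-h^*=o(1/k)$.*

(iii) *If, in addition, $h(x)-h^*\ge\chi\,d(x,\Gamma)^2$ near $\bar x$ for some $\chi>0$, then $\{x_k\}$ converges R-linearly.*

*Proof.* The domain of $h_2$ is convex, so it contains all the iterates, and the linesearch terminates. Put $z_k=FB_{\alpha_k}(x_k)$. By Lemma 2.3,

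$$D_k(p)\ge2\alpha_k\big[h(y_k)+h(z_k)-2h^*\big]+(1-8\delta)\|z_k-x_k\|^2\ge0.\tag{11}$$

Theorem 3.3 applies. The middle expression in (11) is summable, and $x_k,y_k,z_k\to\bar x$.

If $\alpha_k=\sigma$ infinitely often, then $h(y_k)\to h^*$ along these indices, and lower semicontinuity gives $\bar x\in\Gamma$.

If $\alpha_k<\sigma$ infinitely often, the trial $\alpha_k/\theta$ was rejected at each of these indices. By Lemma 2.2,

$$\|FB_{\alpha_k/\theta}(x_k)-x_k\|\le\|z_k-x_k\|/\theta\to0,$$

so Lemma 2.4 gives $\bar x\in\Gamma$. This proves (i).

Under the hypothesis of (ii), the same application of Lemma 2.4 shows that $\underline\alpha:=\inf_k\alpha_k>0$. Assertion (ii) now follows from (8) and (11).

Under the hypothesis of (iii), for large $k$,

$$D_k(p)\ge2\underline\alpha\chi\,d(z_k,\Gamma)^2+(1-8\delta)\|z_k-x_k\|^2\ge\tfrac12\min\{2\underline\alpha\chi,\,1-8\delta\}\,d(x_k,\Gamma)^2.$$

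Apply Theorem 3.3(iii). $\square$

### 4.2 An accelerated version

Suppose that $\nabla h_1$ is Lipschitz on $\mathcal X$, and let $u_0,u_1,\dots$ be generated by FISTA with backtracking. By [4, Lemma 4.1 and the proof of Theorem 4.4], whose arguments hold in any Hilbert space,

$$\frac{2t_n^2}{\bar L}\big(h(u_n)-h^*\big)+\|t_nu_n-(t_n-1)u_{n-1}-p\|^2\le\|u_0-p\|^2\qquad(n\ge1,\ p\in\Gamma).\tag{12}$$

Here $t_n\ge(n+1)/2$, and $\bar L$ depends only on the Lipschitz constant and the backtracking parameters. The algorithm does not use the Lipschitz constant.

**Corollary 4.2.** *Assume (AI), (AII) and that $\nabla h_1$ is Lipschitz. In Method 3, let $y_k$ be the result of $2^k$ iterations of FISTA with backtracking, started at $x_k$ with fixed backtracking parameters. Then (8) holds, and $\{x_k\}$ and $\{y_k\}$ converge strongly to a minimizer. If $N_k$ is the total number of FISTA iterations used to reach $y_k$, then*

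$$h(y_k)-h^*\le\frac{8\bar L\,d(x_k,\Gamma)^2}{N_k^2}=o(N_k^{-2}).$$

*Proof.* The point $u_n$ is a convex combination of $u_{n-1}$ and $t_nu_n-(t_n-1)u_{n-1}$. By (12) and induction, $\|u_n-p\|\le\|u_0-p\|$, so (4) holds. The displayed bound follows from (12) and $N_k<2^{k+1}$.

Since $\{x_k\}$ is bounded, $h(y_k)\to h^*$. The common limit given by Theorem 3.3 is therefore a minimizer, and $d(x_k,\Gamma)\to0$. $\square$

### 4.3 Fixed point problems

**Corollary 4.3.** *Let $C$ be a closed convex subset of a uniformly convex Banach space. Let $T:C\to C$ be continuous, have a fixed point, and satisfy $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in\operatorname{Fix}T$. Then Method 3 with $x_1\in C$ and $y_k=Tx_k$ converges strongly to a fixed point, and (8) holds with $\Gamma=\operatorname{Fix}T$.*

*Proof.* The iterates stay in $C$. By Theorem 3.3, $x_k\to\bar x$ and $Tx_k\to\bar x$, so $T\bar x=\bar x$. $\square$

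This covers every nonexpansive self-mapping of $C$ with a fixed point. In contrast with the Banach space viscosity theorem of [19], no smoothness of the norm is assumed.

## 5 Sharpness of the convergence result

It is enough to consider $h_2=0$. Let $\mathcal F$ be the class of convex functions $h:\mathcal X\to\mathbb R$ that have a 1-Lipschitz gradient and a minimizer.

A *query* is a pair $(q,\lambda)\in\mathcal X\times[0,\infty)$. Its answer is

$$\big(u,\ h(u),\ \nabla h(u)\big),\qquad u=\operatorname{prox}_{\lambda h}(q).$$

For $\lambda=0$ we have $u=q$, which is the usual first-order oracle.

A *deterministic method* consists of a point $x_1$ and a rule that selects its next action from the previous actions and answers. An action is either a query or the announcement of the next iterate. We require that infinitely many iterates be announced on every $h\in\mathcal F$; a method that stops repeats its last iterate. There is no restriction on memory, on the query points, or on the finite number of queries between two iterates.

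**Definition 5.1.** A deterministic method is

(a) *one-signed* if, on every $h\in\mathcal F$, each difference $x_k-x_{k+1}$ is a nonnegative linear combination of the gradients returned before $x_{k+1}$ is announced;

(b) *asymptotically Fejér* if there are numbers $\varepsilon_k>0$, independent of $h$, with $\liminf_k\varepsilon_k=0$, such that on every $h\in\mathcal F$,

$$\|x_l-p\|\le\|x_k-p\|+\varepsilon_k\big(1+\|x_k\|+\|p\|\big)\qquad(k<l,\ p\in\Gamma).\tag{13}$$

Class (b) contains all deterministic Fejér monotone methods. By induction, class (a) contains every deterministic scheme

$$x_{k+1}=x_k+\beta_k(x_k-x_{k-1})-(\text{a nonnegative combination of observed gradients})$$

with $x_0=x_1$ and $\beta_k\ge0$, however the coefficients are chosen. Examples are Method 1, FISTA with backtracking or restarts, and the proximal point method with adaptive parameters.

**Lemma 5.2.** *Let $S_n$ be finitely or countably many closed convex sets with nonempty intersection $Z$, and let $\nu_n\in(0,1]$. Put*

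$$g=\sup_n\nu_n\,d(\cdot,S_n)^2,\qquad h(x)=\min_v\Big\{g(v)+\frac12\|v-x\|^2\Big\}.$$

*Then:*

(i) *$h\in\mathcal F$, and its set of minimizers is $Z$.*

(ii) *For a query $(q,\lambda)$, let $v=\operatorname{prox}_{(1+\lambda)g}(q)$. If $q\notin Z$, then $g(v)>0$. The answer to the query is unchanged if further pairs $(S,\nu)$ with $\nu\,d(v,S)^2\le g(v)$ are added, provided the intersection remains nonempty.*

(iii) *If $S_n+t\zeta\subset S_n$ for all $n$ and $t\ge0$, then $\langle\nabla h(x),\zeta\rangle\le0$ for all $x$.*

*Proof.* The function $g$ is convex and lower semicontinuous, satisfies $0\le g\le d(\cdot,Z)^2$, and vanishes exactly on $Z$. Since $h$ is its Moreau envelope, (i) follows.

For (ii), put $s=(q-v)/(1+\lambda)\in\partial g(v)$ and $u=v+s$. Then $\operatorname{prox}_g(u)=v$, $\nabla h(u)=s$ and $u+\lambda s=q$. The answer is therefore

$$\big(v+s,\ g(v)+\tfrac12\|s\|^2,\ s\big).$$

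Increasing $g$ while keeping its value at $v$ changes neither the proximal point $v$ nor this answer. If $g(v)=0$, then $0\le g\le\|\cdot-v\|^2$, so $s=0$ and $q=v\in Z$.

In (iii), each $d(\cdot,S_n)$ is nonincreasing in the direction $\zeta$. Hence so are $g$ and $h$. $\square$

**A resisting run.** Fix a unit vector $\bar e$ and a nondegenerate compact interval $I$. Start a list of weighted sets with the slab $\{x:\langle x,\bar e\rangle\in I\}$, of weight 1. Run a deterministic method according to the following rules.

- At each action, first replace $I$ by its first or last closed third, and add the corresponding slab to the list. For a query $(q,\lambda)$, choose a third that does not contain $\langle q,\bar e\rangle$.
- Answer each query using the function of Lemma 5.2 for the current list, and record its point $v$.
- Other closed convex sets may be added between actions, provided the intersection of all sets ever added is nonempty.
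- Give each added set $S$ a weight $\nu\in(0,1]$ such that $\nu\,d(v,S)^2\le g(v)$ at all previously recorded points.

The first rule ensures that $g(v)>0$ at every recorded point, so the weights can be chosen. By Lemma 5.2(ii), no answer is ever invalidated. We obtain the following property.

**(P)** Up to any moment, the resisting run coincides with the true run on the function of the current list. The entire resisting run coincides with the true run on the function $h_\infty\in\mathcal F$ of the final list.

In particular, infinitely many iterates are announced, and $I$ shrinks to one point.

**Theorem 5.3.** *Let $\mathcal X$ be infinite-dimensional, and let a deterministic method be one-signed or asymptotically Fejér. Then there is $h\in\mathcal F$ on which its iterates do not converge strongly to a minimizer.*

*If the method converges weakly to a minimizer on every member of $\mathcal F$, then $h$ can be chosen with a unique minimizer $p^*$ and with $\limsup_k\|x_k-p^*\|\ge1/2$.*

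*Proof.* In the one-signed case, put $\varepsilon_k=1/k$.

*Step 1: A weakly vanishing curve.* Take an orthonormal family $\bar e,e_0,e_1,\dots$ and define

$$\zeta(s)=\exp(-s^2/2)\sum_{n\ge0}\frac{s^n}{\sqrt{n!}}\,e_n.$$

Then $\langle\zeta(s),\zeta(t)\rangle=\exp(-(s-t)^2/2)$. Put $s_0=0$, $s_i=s_{i-1}+1/(2i)$ and $\zeta_i=\zeta(s_i)$. For $i\ge1$, put

$$\rho_i=\langle\zeta_i,\zeta_{i-1}\rangle=\exp\Big(-\frac1{8i^2}\Big),\qquad n_i=\zeta_i-\rho_i\zeta_{i-1}.$$

The $\zeta_i$ are unit vectors, and $\zeta_i\rightharpoonup0$ because $s_i\to\infty$. Moreover,

$$\prod_{i\ge1}\rho_i=\exp(-\pi^2/48)>\frac34,\qquad\langle\zeta_{i-1},n_j\rangle\ge0\quad(1\le j\le i).\tag{14}$$

The last inner product vanishes for $j=i$. For $j<i$, its sign follows from $\langle\zeta_{i-1},\zeta_j\rangle\ge\langle\zeta_{i-1},\zeta_{j-1}\rangle>0$.

*Step 2: Construction of the function.* Start a resisting run with $I=[0,1]$ and divide it into phases. Phase 0 ends at the first iterate $x_k$ with

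$$3\big(2+\|x_k\|+\|x_k-\zeta_0\|\big)\sqrt{\varepsilon_k}\le2^{-4}.$$

Call this index $k_0$, and put $o=x_{k_0}-\zeta_0$. Let $W$ be the closed span of $\bar e,\zeta_0,\zeta_1,\dots$, and add the set

$$S_0=\{x\in o+W:\langle x-o,\zeta_0\rangle\ge0\}.$$

For $i\ge1$, phase $i$ begins by adding

$$S_i=\{x:\langle x-o,n_i\rangle\ge0\}.$$

It ends at the first index $k=k_i>k_{i-1}$ with

$$\langle x_k-o,n_i\rangle\ge-2^{-i-3},\qquad3\big(2+\|x_k\|+\|o\|\big)\sqrt{\varepsilon_k}\le2^{-i-4}.\tag{15}$$

Every $S_i$ contains the line $o+\mathbb R\bar e$, which meets the intersection of all slabs. The run is thus admissible, and we take $h=h_\infty$.

If the iterates do not converge weakly to a minimizer of $h$, the first assertion holds and the second is vacuous. Suppose that they do. They are then bounded, and their weak limit belongs to every set in the list. Since $\liminf_k\varepsilon_k=0$, every phase ends.

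*Step 3: The estimate for one phase.* We claim that

$$\langle x_{k_i}-x_{k_{i-1}},\zeta_{i-1}\rangle\ge-2^{-i-3}\qquad(i\ge1).\tag{16}$$

Write $k=k_{i-1}$, $l=k_i$ and $\zeta=\zeta_{i-1}$. When $x_l$ is announced, the list consists of slabs and $S_0,\dots,S_i$. By (14) and the definition of $S_0$, translation by $t\zeta$ with $t\ge0$ maps each of these sets into itself. By (P), the run so far is the true run on the function of this list.

If the method is one-signed, Lemma 5.2(iii) gives $\langle x_l-x_k,\zeta\rangle\ge0$.

If it is asymptotically Fejér, choose $p_0\in o+\mathbb R\bar e$ in the current slab. Then $\|p_0\|\le\|o\|+1$. Put

$$B=2+\|x_k\|+\|o\|,\qquad t=B/\sqrt{\varepsilon_k},\qquad p=p_0+t\zeta.$$

The point $p$ minimizes the current function. We have

$$\|x_l-p\|\ge t-\langle x_l-p_0,\zeta\rangle$$

and

$$\|x_k-p\|\le\frac{t^2+\|x_k-p\|^2}{2t}\le t-\langle x_k-p_0,\zeta\rangle+\frac{B^2}{2t}.$$

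The condition that ended phase $i-1$ gives $3B\sqrt{\varepsilon_k}\le2^{-i-3}$, and in particular $\varepsilon_k\le1$. Hence (13) yields

$$\langle x_k-x_l,\zeta\rangle\le\frac{B^2}{2t}+\varepsilon_k(B+t)\le3B\sqrt{\varepsilon_k}\le2^{-i-3}.$$

This proves (16).

*Step 4: Failure of strong convergence.* Put $A_i=\langle x_{k_i}-o,\zeta_i\rangle$, so that $A_0=1$. By (15) and (16),

$$A_i=\langle x_{k_i}-o,n_i\rangle+\rho_i\langle x_{k_i}-o,\zeta_{i-1}\rangle\ge\rho_iA_{i-1}-2^{-i-2}.$$

Induction and (14) give

$$A_i\ge\prod_{j=1}^i\rho_j-\sum_{j=1}^i2^{-j-2}\ge\frac12.$$

Since $\zeta_i\rightharpoonup0$, every $p\in\mathcal X$ satisfies

$$\liminf_i\|x_{k_i}-p\|\ge\liminf_i\langle x_{k_i}-p,\zeta_i\rangle\ge\frac12.$$

It remains to prove uniqueness. Let $p$ minimize $h$, and put $t_i=\langle p-o,\zeta_i\rangle$. Then $t_0\ge0$ and $t_i\ge\rho_it_{i-1}$, so $t_i\ge\frac34t_j\ge0$ for $i\ge j$. As $t_i\to0$, all the $t_j$ vanish. Since $p-o\in W$, we get $p\in o+\mathbb R\bar e$, and the slabs determine $p$ uniquely. $\square$

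Together, Theorems 3.3 and 5.3 give the exact threshold.

**Corollary 5.4.** *Let $\mathcal X$ be infinite-dimensional and let $K_k\ge1$ for all $k$. The following are equivalent:*

(i) *Some deterministic method, on every $h\in\mathcal F$, converges strongly to a minimizer and satisfies*

$$\|x_l-p\|\le K_k\|x_k-p\|\qquad(k<l,\ p\in\Gamma).$$

(ii) *$\liminf_kK_k>1$.*

*Proof.* If $\liminf_kK_k=1$, a method as in (i) is asymptotically Fejér with $\varepsilon_k=K_k-1+1/k$. This contradicts Theorem 5.3.

Conversely, choose $\varepsilon\in(0,1]$ and $k_0$ such that $K_k\ge1+\varepsilon$ for $k>k_0$. Let the first $k_0$ iterates equal $x_1$, and continue with Method 3 for the nonexpansive mapping $T=I_d-\nabla h$. Corollary 4.3 gives strong convergence. The first inequality in Theorem 3.3(i) covers $k\le k_0$, and (8) covers $k>k_0$. $\square$

*Remark 5.5.* Suppose that Method 2 uses prescribed sequences with $\sum\gamma_k<\infty$ and $\tau_k/\gamma_k\to0$. By Lemma 2.3,

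$$\|x_{k+1}-p\|\le\|x_k-p\|+\tau_k+\gamma_k\big(\|f(0)\|+2\|p\|\big),$$

so the method is asymptotically Fejér. In infinite dimension, the condition $\sum\gamma_k=\infty$ of [17] is therefore needed even to guarantee strong convergence to *some* minimizer.

Finally, we show that a bound like (8) is incompatible with selecting the nearest solution. The result applies in particular to Method 2 with $f(x)=\eta x$, whose limit is $P_\Gamma0$.

**Proposition 5.6.** *Let $\dim\mathcal X\ge3$ and $u\in\mathcal X$. Suppose that a deterministic method converges strongly to $P_\Gamma u$ on every $h\in\mathcal F$. Then for every $K\ge1$ there are $h\in\mathcal F$, $p\in\Gamma$ and $k<l$ with $\|x_l-p\|>K\|x_k-p\|$.*

*Proof.* By translation, assume $u=0$. Take orthonormal vectors $\bar e,e_0,e_1$ and $0<\tau<1/(4K)$. Start a resisting run with $I=[0,\tau^2]$ and the additional set

$$S=\{x:\langle x,e_0\rangle\ge1\}.$$

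As soon as an iterate satisfies $\|x_k-e_0\|<2\tau^2$, add

$$S'=\{x:\langle x,e_0+\tau e_1\rangle\ge1+\tau^2\}.$$

Let $t\in[0,\tau^2]$ be the point to which $I$ shrinks. Such an iterate must occur: otherwise $S'$ is never added, and (P) gives $x_k\to P_\Gamma0=e_0+t\bar e$, a contradiction.

For $h=h_\infty$ we thus have $\Gamma=S\cap S'\cap\{x:\langle x,\bar e\rangle=t\}$, and

$$x_l\to P_\Gamma0=e_0+\tau e_1+t\bar e.$$

The point $p=(1+\tau^2)e_0+t\bar e$ belongs to $\Gamma$. It satisfies $\|x_k-p\|\le4\tau^2$, whereas $\lim_l\|x_l-p\|\ge\tau>4K\tau^2$. $\square$

## 6 Conclusion

For smooth convex minimization in an infinite-dimensional Hilbert space, no deterministic method can guarantee both strong convergence and Fejér monotonicity. Nonnegative stepsizes and inertial parameters cannot replace the viscosity step, whatever deterministic rule selects them. An arbitrarily small uniform relaxation of the Fejér inequality is nevertheless enough. Method 3 achieves this for every Fejér monotone iteration in a uniformly convex Banach space, and it retains linear rates under the error bound of Theorem 3.3(iii).

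Method 3 does not prescribe its limit, and Proposition 5.6 shows that it could not always select the nearest solution. Its number of anchors is unbounded; we do not know whether a bounded number of stored vectors can give the same guarantees. The counterexamples of Sect. 5 depend on the method, and randomized methods are not treated here.
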